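\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{claim}[theor]{Claim}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\numberwithin{equation}{section}

\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mbP}{\mathbf{P}}
\newcommand{\mbX}{\mathbf{X}}
\newcommand{\mfp}{\mathfrak{p}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat{F}}

\title[Width thresholds for concentration in neural networks]
{Exact width thresholds for concentration in multilayer feedforward neural networks}
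\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Koponen proved that the output of a feedforward neural network with $n$ i.i.d.\ inputs
converges in probability to a constant if the depth is fixed, values and weights are bounded,
the activations are given by continuous aggregation functions, the weights entering each neuron
follow a density prescribed for its layer, and the width is polynomial in $n$.
We keep the other assumptions and determine how far the last one can be relaxed.
Fix the input distribution and the weight density and activation of the first hidden layer,
and let this layer have at most $e^{\kappa n + o(n)}$ neurons.
There are two critical exponents $0 \leq \kappa_1 \leq \kappa_2 \leq \infty$,
which we describe in terms of mutual information.
Below $\kappa_1$ the theorem remains true, whatever the later layers are.
Between $\kappa_1$ and $\kappa_2$ the output is always concentrated around its median but need not converge.
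Above $\kappa_2$, suitable later layers make the output converge in distribution to any prescribed
law with connected support in the range of values.
There, four layers suffice to destroy concentration, and in general three do not.
For maxima of clipped sums, with uniform inputs and weights, the critical width is $(2/\sqrt{e})^n$.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
How much can be said about the output of a large neural network (NN) from a statistical
description of its weights? Koponen \cite{Kop} considers feedforward NNs with a fixed number
$\rho$ of layers, $n$ independent and identically distributed inputs, and one output neuron.
All values and weights lie in a fixed interval, which we rescale to $J := [-1,1]$.
A neuron in layer $i$ that receives values $z_1, \ldots, z_m$ through connections with weights
$w_1, \ldots, w_m$ takes the value
\[
F_i\big(g_i(z_1, w_1), \ldots, g_i(z_m, w_m)\big),
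\]
where $g_i$ is continuous and $F_i$ is a continuous aggregation function, such as the average or the maximum.
Of the weights one knows only that their histogram is close to a density $W_i$.
She proves that this information determines the output, up to a small error and an exponentially small
probability, if the widths of the layers are bounded by a polynomial in $n$.

The width enters her proof through a union bound, which would tolerate any subexponential growth.
The proof does not tell us what happens beyond that.
The answer is not apparent, since no neuron may concentrate its weights on a few connections,
and since functions of many independent variables often concentrate where union bounds fail.
In this article we find, for every choice of the first hidden layer, exactly which exponential
growth rates are allowed.

\medskip
\noindent
{\bf Main result, in a simplified formulation.} {\em
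Fix the input distribution and $W_2, g_2, F_2$. Consider all sequences of NNs with these data that
satisfy the assumptions of \cite{Kop}, except that the polynomial bound is replaced by the
condition that layer~2 has at most $e^{\kappa n + o(n)}$ neurons.
There are $0 \leq \kappa_1 \leq \kappa_2 \leq \infty$ with the following properties.
\begin{enumerate}
\item If $\kappa < \kappa_1$ or $\kappa = 0$, then the conclusion of Koponen's theorem holds
for every such sequence, with the same limit.
\item If $\kappa_1 < \kappa < \kappa_2$, then the output of every such sequence is exponentially
concentrated around its median, but for some sequence with three layers it does not converge in distribution.
\item If $\kappa > \kappa_2$, then for some sequence with four layers the output converges in probability to
a nonconstant function of just two of the inputs. With five layers, every probability measure on $J$ with
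connected support occurs as a limit law.
\end{enumerate}
}

\medskip
\noindent
The precise statement is Theorem~\ref{main}, which also decides what happens at the critical exponents.
If the inputs are supported on an interval, then no other limit laws occur (Corollary~\ref{limit laws}).
So at $\kappa_2$ the set of limit laws jumps from the point masses to everything that is possible at any width.

The criterion comes from the following picture.
A continuous aggregation function sees two things in a long sequence: its empirical measure
and the set of its entries.
Among $e^{\kappa n}$ neurons, some may have weights that happen to be correlated with the input.
The joint distributions of an input and its weight that can arise in this way are those
with mutual information at most $\kappa$.
The first threshold is passed when such a correlation can change the value of a neuron.
A correlation can also open a gap in the set of entries, into which a single input may then fall.
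The second threshold is passed when $F_2$ is able to notice this.

The thresholds can be computed in examples.
For the usual neuron, a strictly increasing function of a weighted average, we have
$\kappa_1 = 0$ and $\kappa_2 = \infty$ unless the inputs are constant (Corollary~\ref{subexponential}).
For a maximum of clipped sums, with uniform inputs and weights,
$\kappa_1 = \kappa_2 = \log 2 - \frac12$ (Example~\ref{clipped}).
Every pair $\kappa_1 \leq \kappa_2$ occurs (Example~\ref{all pairs}),
and the four layers in~(3) cannot in general be reduced to three (Example~\ref{four layers}).

\subsection*{Related work and further research}

The closest work is \cite{Kop}, whose aggregation functions come from \cite{KopCont}.
Convergence and concentration of aggregating computations on random graphs are studied in
\cite{ABCF, BZ, CKTV}. There the network or logical term is fixed while the graph grows, so layers of
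exponential size do not occur. We know of no earlier result on exponential width in the model of \cite{Kop}.

Several of our tools come from information theory.
That a code of rate $\kappa$ can produce exactly the joint empirical distributions with mutual information
at most $\kappa$ is the two-node coordination theorem of Cuff, Permuter and Cover \cite[Theorem~3]{CPC}.
See \cite{SLY} for codes with a prescribed output distribution and \cite{BWO} for optimal transport over these couplings.
Lemmas~\ref{packing} and~\ref{covering} are versions of this fact which also keep track of the set of
entries. We prove them by the usual large deviation and type covering arguments \cite{CK, DZ}.
The proof of concentration around the median uses the blowing-up method (see \cite{Mar}).

The outputs of our networks are equicontinuous for the maximum metric.
Austin \cite{Aus} showed that such functions, on powers of a connected and locally connected space,
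are close to functions of boundedly many coordinates, which agrees with the form of our counterexamples.
The fact that limit laws have connected support is a form of Gromov's non-dissipation theorem
\cite[Section~$3\frac12$.62]{Gro}. We include a short proof.

In our counterexamples the first hidden layer has arbitrary prescribed data, but we choose the
activations and weight densities of the later layers.
When these are prescribed too, the thresholds can be larger, and we do not determine them.

\subsection*{Preliminaries}

We write $[n] := \{1, \ldots, n\}$ and $z_+ := \max(z, 0)$. Logarithms are natural, and measures are Borel
probability measures. The square $J^2$ has the maximum metric.
We denote the Hausdorff distance by $d_H$ and the Wasserstein distance of order~1 by $d_1$.
On a compact space $d_1$ metrizes weak convergence.

A {\em coupling} of measures $\mu$ and $\nu$ on $J$ is a measure $\pi$ on $J^2$ with these marginals.
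Its {\em mutual information} $I(\pi)$ is its relative entropy with respect to $\mu \otimes \nu$.
It vanishes only for $\pi = \mu \otimes \nu$ and does not increase if the two coordinates are
quantized. By the Donsker--Varadhan formula \cite[Lemma~6.2.13]{DZ},
\begin{equation}\label{DV}
I(\pi) = \sup\Big\{ \int f \, d\pi \ : \ f \text{ is continuous and } \int e^f \, d(\mu \otimes \nu) = 1 \Big\},
\end{equation}
so $I$ is convex and lower semicontinuous on the set of couplings.

The {\em type} of a word over a finite alphabet is its empirical measure.
For a fixed alphabet, words of length $n$ have polynomially many types, and the number of words
with a given type of entropy $H$ is $e^{nH + O(\log n)}$ \cite[Chapter~2]{CK}.
We also need McDiarmid's inequality \cite{McD}.

\begin{lem}\label{bounded differences}
Let $\bar{x} \in J^n$ have independent coordinates.\\
(a) If $f$ is measurable and changes by at most $a/n$ when one coordinate is changed, then
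$\PP(|f - \EE f| \geq t) \leq 2e^{-2t^2 n/a^2}$.\\
(b) If $A \subseteq J^n$ is closed, $\PP(A) \geq 1/3$ and $n \geq 4/t^2$, then with probability at least
$1 - 2e^{-t^2 n/2}$ some member of $A$ differs from $\bar{x}$ in at most $tn$ coordinates.
\end{lem}

\noindent
To get~(b), let $f$ be the Hamming distance to $A$ divided by $n$. Part~(a) first gives $\EE f \leq n^{-1/2}$
and then the stated bound.

\section{Aggregation functions}

\noindent
An {\em aggregation function} maps finite nonempty sequences from $J$ into $J$ and ignores the order
of the entries. The following is \cite[Definition~2.2]{Kop}, read with two conventions:
the bins are disjoint, so that each entry is counted once, and $\delta < 1$, so that~(C2) is not vacuous.

\begin{defin}\label{continuous}
An aggregation function $F$ is {\em continuous} if it has the following properties.
\begin{enumerate}
\item[(C1)] For each $\eps > 0$ there is $\eta > 0$ such that moving every entry of a sequence by
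at most $\eta$ changes $F$ by at most $\eps$.
\item[(C2)] For each $\eps > 0$ there are $\delta \in (0,1)$ and positive integers $M, N$ as follows.
Divide $J$ into $2M$ consecutive bins of length $1/M$. Then $|F(\bar{q}) - F(\bar{q}')| \leq \eps$
whenever $\bar{q}$ and $\bar{q}'$ have length at least $N$ and there are numbers
$\alpha_i \in \{0\} \cup (\delta, 1]$ such that, for both sequences and all $i$,
the proportion of entries in bin $i$ lies in $(\alpha_i - \delta, \alpha_i + \delta)$,
and bin $i$ is empty if $\alpha_j = 0$ for all $j$ with $|j - i| \leq 1$.
\end{enumerate}
\end{defin}

\noindent
We turn this definition into continuity on a compact space.
A {\em profile} on a compact metric space $T$ is a pair $(\lambda, K)$, where $\lambda$ is a measure,
$K \subseteq T$ is compact and $\lambda(K) = 1$. The set $K$ may be larger than the support of $\lambda$.
Let $\mbP(T)$ be the space of profiles with the metric $d := \max(d_1, d_H)$.
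It is compact, being the zero set of the continuous function $\int \mathrm{dist}(t, K) \, d\lambda(t)$
on a product of two compact spaces.
A continuous map $g : T \to T'$ induces a continuous, hence uniformly continuous, map
$g_*(\lambda, K) := (g_*\lambda, g(K))$ of profiles.

The profile $\pr(\bar{q})$ of a sequence consists of its empirical measure and the set of its entries.
Every profile $(\lambda, K)$ is a limit of profiles of sequences with lengths tending to infinity:
approximate $\lambda$ by sequences in $K$ and append a slowly growing part of a dense subset of $K$.

\begin{lem}\label{extension}
An aggregation function $F$ satisfying {\rm (C1)} is continuous if and only if there is a continuous
$\hF : \mbP(J) \to J$ such that
\begin{equation}\label{approximation}
\lim_{N \to \infty} \ \sup_{|\bar{q}| \geq N} \big| F(\bar{q}) - \hF(\pr(\bar{q})) \big| = 0.
\end{equation}
\end{lem}

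\begin{proof}
Let $F$ be continuous. Suppose that $|\bar{q}^r| \to \infty$ and $\pr(\bar{q}^r) \to (\lambda, K)$.
We show that $F(\bar{q}^r)$ converges. Given $\eps$, take $\eta$ from~(C1) and $\delta, M, N$ from~(C2).
By perturbing a finite $\eta/4$-net of $K$ we find a finite $Z \subseteq J$ such that
each point of $K$ is within $\eta/2$ of $Z$, each $z \in Z$ is the unique nearest member of $Z$ to some point of $K$,
and no midpoint of two distinct members of $Z$ is an atom of $\lambda$.

Round each entry of $\bar{q}^r$ to a nearest member of $Z$. For large $r$ no entry moves by more than $\eta$
and all members of $Z$ are used. Moreover, the frequency of each member converges.
So for large $r$ and $s$ the two rounded sequences occupy the same bins, with proportions $p_i, p'_i$
that differ by less than $\delta$. For an empty bin let $\alpha_i := 0$. For an occupied bin we can choose
$\alpha_i$ with
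\[
\max(\delta, \, p_i - \delta, \, p'_i - \delta) < \alpha_i < \min(1, \, p_i + \delta, \, p'_i + \delta).
\]
Then (C2) applies to the rounded sequences, so $|F(\bar{q}^r) - F(\bar{q}^s)| \leq 3\eps$.

Interleaving two approximating sequences shows that the limit depends only on $(\lambda, K)$.
Call it $\hF(\lambda, K)$. If $\mfp_r \to \mfp$ in $\mbP(J)$, choose $\bar{q}^r$ of length at least $r$ with
$d(\pr(\bar{q}^r), \mfp_r) \leq 1/r$ and $|F(\bar{q}^r) - \hF(\mfp_r)| \leq 1/r$.
Then $F(\bar{q}^r) \to \hF(\mfp)$, so $\hF$ is continuous.
If~\eqref{approximation} failed, then a subsequence of counterexamples would have convergent profiles,
contradicting what we have proved.

Conversely, suppose that $\hF$ exists and that $\bar{q}, \bar{q}'$ satisfy the hypotheses in~(C2).
Matching mass within each bin shows that their empirical measures are within $1/M + 4M\delta$ of each other.
If one sequence meets bin $i$, then $\alpha_j > \delta$ for some $j$ with $|j - i| \leq 1$,
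so the other meets bin $j$. Thus their sets of entries are within $2/M$ of each other.
Since $\hF$ is uniformly continuous, (C2) follows by taking $M$ and $N$ large and then $\delta$ small.
\end{proof}

\noindent
In particular, the maximum, the minimum, the averages $\av(f(q_1), \ldots, f(q_m))$ for continuous $f : J \to J$,
and all continuous $J$-valued functions of finitely many of these are continuous aggregation functions.

\section{Representation of the networks}

\noindent
By a {\em sequence of NNs} we mean networks $\mcB_n$, defined for all large $n$, that satisfy the following
assumptions for some $\rho \geq 2$.

\begin{enumerate}
\item[(N1)] $\mcB_n$ has finite nonempty layers $L_{n,1} = [n], L_{n,2}, \ldots, L_{n,\rho} = \{o_n\}$.
For $i \geq 2$, each $b \in L_{n,i}$ has a vector of weights $\bar{w}_b = (w_{b,a})_{a \in L_{n,i-1}}$ with entries in $J$.

\item[(N2)] For $i = 2, \ldots, \rho$ we are given a continuous probability density $W_i$ on $J$,
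a continuous $g_i : J^2 \to J$ and a continuous aggregation function $F_i$, all independent of $n$.
Let $\nu_i$ be the measure with density $W_i$ and let $Y_i$ be its support.

\item[(N3)] Let $i \geq 2$, let $U \subseteq J$ be an interval of positive length and let $\eps > 0$.
For all large $n$ and all $b \in L_{n,i}$, the proportion of entries of $\bar{w}_b$ in $U$ is within $\eps$ of
$\nu_i(U)$, and is $0$ if $\nu_i(U) = 0$.

\item[(N4)] If the neurons $a \in L_{n,i-1}$ have values $z_a$, then $b \in L_{n,i}$ has the value
$F_i\big((g_i(z_a, w_{b,a}))_{a \in L_{n,i-1}}\big)$.
\end{enumerate}

\noindent
These are assumptions (A1)--(A8) of \cite{Kop} without the polynomial bound on the width.
(In (A7) there, the denominator is to be read as $|L_{n,i-1}|$.)
The inputs $\bar{x} = (x_1, \ldots, x_n)$ are the first terms of an i.i.d.\ sequence with distribution $\mu$ on $J$.
We do not need $\mu$ to have a density. The value of $o_n$ is denoted by $O_n = O_n(\bar{x})$.

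The points at distance at least $\eps$ from $Y_i$ are covered by finitely many $\nu_i$-null intervals,
and $\nu_i$ has no atoms. Hence (N3) implies that
\begin{equation}\label{weights converge}
\max_{b \in L_{n,i}} d\big(\pr(\bar{w}_b), (\nu_i, Y_i)\big) \to 0 \qquad \text{and} \qquad |L_{n,i-1}| \to \infty.
\end{equation}
In the other direction, (N3) holds for layer $i$ if all its weights lie in the relatively open set $\{W_i > 0\}$ and
the empirical measures of the $\bar{w}_b$ tend to $\nu_i$ uniformly in $b$.
This is how (N3) is verified in all our constructions.

Fix $\Theta := (\mu, W_2, g_2, F_2)$ and write $W, g, F, \nu, Y$ for $W_2, g_2, F_2, \nu_2, Y_2$.
Let $X$ be the support of $\mu$ and let $G := g(X \times Y)$.

\begin{defin}
For $\kappa \in [0, \infty]$, a {\em $(\Theta, \kappa)$-sequence} is a sequence of NNs with the data $\Theta$ such that
\[
\limsup_{n \to \infty} \tfrac{1}{n} \log |L_{n,2}| \leq \kappa.
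\]
The number $\rho$, the data of the later layers and the widths of the later layers are arbitrary.
\end{defin}

\noindent
Let $\Pi_\kappa$ be the compact set of couplings $\pi$ of $\mu$ and $\nu$ with $I(\pi) \leq \kappa$, and let
\begin{align*}
\mcE_\kappa &:= \{(\pi, C) \in \mbP(J^2) : \pi \in \Pi_\kappa, \ C \subseteq X \times Y\}, \\
\mcD_\kappa &:= \{(g_*\pi, K) \in \mbP(J) : \pi \in \Pi_\kappa, \ K \subseteq G\}.
\end{align*}
Taking $C = g^{-1}(K) \cap (X \times Y)$ shows that $\mcD_\kappa = g_*\mcE_\kappa$. Both sets are compact and
increase with $\kappa$. The only member of $\mcD_0$ is $(g_*(\mu \otimes \nu), G)$. Define
\[
\psi_2 := \hF\big(g_*(\mu \otimes \nu), G\big), \qquad
\psi_i := \hF_i\big(g_i(\psi_{i-1}, \cdot)_*(\nu_i, Y_i)\big) \quad (3 \leq i \leq \rho).
\]

\begin{defin}\label{phases}
The pair $(\Theta, \kappa)$ is in
\begin{itemize}
\item {\em phase I} if $\hF$ is constant on $\mcD_\kappa$,
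\item {\em phase II} if $\hF$ is not constant on $\mcD_\kappa$ but $\hF(\lambda, K) = \hF(\lambda, G)$ for all
$(\lambda, K) \in \mcD_\kappa$,
\item {\em phase III} if $\hF(\lambda, K) \neq \hF(\lambda, G)$ for some $(\lambda, K) \in \mcD_\kappa$.
\end{itemize}
The phase does not decrease with $\kappa$, and $\kappa = 0$ gives phase I.
Let $\kappa_1$ be the supremum of all $\kappa$ in phase I, and $\kappa_2$ the supremum of all $\kappa$ in phase I or II.
\end{defin}

\begin{theor}\label{main}
Let $\Theta$ be as above and let $\kappa \in [0, \infty]$.
\begin{enumerate}
\item[(a)] In phase I, for every $(\Theta, \kappa)$-sequence and $\eps > 0$ there is $c > 0$ such that
$\PP(|O_n - \psi_\rho| > \eps) \leq e^{-cn}$ for all large $n$.

\item[(b)] In phases I and II, the same holds with any median $m_n$ of $O_n$ in place of $\psi_\rho$.

\item[(c)] In phases II and III there is a $(\Theta, \kappa)$-sequence with $\rho = 3$ for which $O_n$
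does not converge in distribution.

\item[(d)] In phase III there are a $(\Theta, \kappa)$-sequence with $\rho = 4$ and a continuous $h$ such that
$O_n \to h(x_1, x_2)$ in probability and $h(x_1, x_2)$ is not almost surely constant.
Moreover, for every measure $\Lambda$ on $J$ with connected support there is a $(\Theta, \kappa)$-sequence
with $\rho = 5$ for which $O_n$ converges in distribution to $\Lambda$.
\end{enumerate}
If $\kappa < \infty$, then every layer of the networks in {\rm (c)} and {\rm (d)} has at most $e^{\kappa n + o(n)}$ neurons.
\end{theor}

\begin{cor}\label{limit laws}
Suppose that the support of $\mu$ is an interval. Then the limits in distribution of the outputs of
$(\Theta, \kappa)$-sequences are exactly the point masses on $J$ in phases I and II,
and exactly the measures on $J$ with connected support in phase III.
\end{cor}

\noindent
The next corollary contains the main theorem of \cite{Kop}. It also shows that, already for the usual kind of neuron,
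no positive exponential rate can be allowed in that theorem.

\begin{cor}\label{subexponential}
The conclusion of Theorem~\ref{main}(a) holds for every sequence of NNs with $|L_{n,2}| = e^{o(n)}$.
If $\mu$ is not a point mass, $g(x,w) = xw$ and $F = f \circ \av$ with $f : J \to J$ continuous and strictly increasing,
then $(\Theta, \kappa)$ is in phase II for all $\kappa \in (0, \infty]$.
\end{cor}

\noindent
In the following examples, which are verified in Section~\ref{proofs of examples},
$\mu$ and $\nu$ are uniform on $J$. For finite $\kappa$, let $a_\kappa$ be the unique $a \in (0,1]$ with
$a - 1 - \log a = \kappa$. Let $a_\infty := 0$.

\begin{exam}\label{clipped} {\bf (The critical width $(2/\sqrt{e})^n$)}
Let $F = \max$ and $g(x,w) = \max(-1, \min(1, x + w))$.
Then $(\Theta, \kappa)$ is in phase I if $\kappa \leq \log 2 - \frac12$ and in phase III otherwise.
In the latter case there is a $(\Theta, \kappa)$-sequence with only three layers such that
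\[
O_n \to \max\big(2a_\kappa, \, \min(1, 1 + x_1)\big) \quad \text{in probability.}
\]
\end{exam}

\begin{exam}\label{all pairs} {\bf (All pairs of thresholds occur)}
Let $g(x,w) = (x+w)/2$. Whenever $0 \leq k_1 \leq k_2 \leq \infty$, there is a continuous aggregation function $F$
for which $\kappa_1 = k_1$ and $\kappa_2 = k_2$.
\end{exam}

\begin{exam}\label{four layers} {\bf (The necessity of four layers)}
Let $g(x,w) = xw$ and $F(\bar{q}) = |\av(\bar{q})| \cdot (\max \bar{q})_+$.
Then $(\Theta, \kappa)$ is in phase III for $\kappa \geq \log 2$.
Nevertheless, for every $(\Theta, \infty)$-sequence with $\rho \leq 3$ we have $O_n - m_n \to 0$ in probability,
where $m_n$ is a median of $O_n$.
\end{exam}

\section{Proofs}

\noindent
For $\bar{x}, \bar{w} \in J^n$, let $\pr(\bar{x}, \bar{w}) \in \mbP(J^2)$ be the profile of the sequence of pairs
$(x_k, w_k)$. By Lemma~\ref{extension}, the value of a neuron $b \in L_{n,2}$ is
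\begin{equation}\label{second layer}
y_b(\bar{x}) = \hF\big(g_*\pr(\bar{x}, \bar{w}_b)\big) + o(1),
\end{equation}
uniformly in $b$ and $\bar{x}$. We first determine which profiles can appear here.

\subsection{The first hidden layer}

A {\em $\kappa$-code} is a sequence of finite nonempty sets $\mcC_n \subseteq J^n$ such that
\[
\limsup_{n \to \infty} \tfrac1n \log |\mcC_n| \leq \kappa \qquad \text{and} \qquad
\max_{\bar{w} \in \mcC_n} d\big(\pr(\bar{w}), (\nu, Y)\big) \to 0.
\]
By~\eqref{weights converge}, the weight vectors of layer~2 of a $(\Theta, \kappa)$-sequence form a $\kappa$-code.
Given a code, let
\[
\mcP_n(\bar{x}) := \{ g_*\pr(\bar{x}, \bar{w}) : \bar{w} \in \mcC_n \} \subseteq \mbP(J).
\]

\begin{lem}\label{packing}
For every $\kappa$-code and $\eps > 0$ there is $c > 0$ such that, for large $n$, with probability at least $1 - e^{-cn}$
every member of $\mcP_n(\bar{x})$ is within $\eps$ of $\mcD_\kappa$.
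\end{lem}

\begin{proof}
Let $\pi_{\bar{w}}$ be the empirical measure of the pairs $(x_k, w_k)$.
We show that every measure $\pi \notin \Pi_\kappa$ on $J^2$ has an open neighbourhood $U$ such that
$\PP(\exists \bar{w} \in \mcC_n : \pi_{\bar{w}} \in U)$ is exponentially small.

If the second marginal of $\pi$ is not $\nu$, then for small $U$ and large $n$ the event is empty.
If the first marginal is not $\mu$, choose a continuous $f : J \to J$ and $t > 0$ with
$\int f(x) \, d\pi(x,w) > \int f \, d\mu + t$, and let $U$ be defined by this inequality.
The event then says that $\frac1n \sum_k f(x_k) > \int f \, d\mu + t$, and Lemma~\ref{bounded differences}(a) applies.

In the remaining case $\pi$ is a coupling with $I(\pi) > \kappa$.
By~\eqref{DV} there are $t > 0$ and a continuous $f$ with $\int e^f d(\mu \otimes \nu) = 1$ and
$\int f \, d\pi > \kappa + t$. Let $U$ be defined by the last inequality.
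By independence and the inequality of arithmetic and geometric means,
\[
\EE \exp \sum_{k} f(x_k, w_k) \leq \Big( \frac1n \sum_k \int e^{f(x, w_k)} d\mu(x) \Big)^n = (1 + o(1))^n,
\]
uniformly for $\bar{w} \in \mcC_n$. By Markov's inequality and a union bound, the probability is at most
$|\mcC_n| e^{-(\kappa + t)n + o(n)} \leq e^{-tn + o(n)}$.

For $\eta > 0$, the measures at distance at least $\eta$ from $\Pi_\kappa$ form a compact set, which is
covered by finitely many such $U$. So outside an event of exponentially small probability,
all $\pi_{\bar{w}}$ are within $\eta$ of $\Pi_\kappa$.
For large $n$, almost surely, all pairs $(x_k, w_k)$ are also within $\eta$ of $X \times Y$.
If $\eta$ is small enough, any profile with these two properties is mapped by $g_*$ to within $\eps$ of $\mcD_\kappa$,
because every limit point of such profiles as $\eta \to 0$ lies in $\mcE_\kappa$.
\end{proof}

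\begin{lem}\label{covering}
For every $\kappa \in [0, \infty]$ there is a $\kappa$-code, with all entries in $\{W > 0\}$, such that
$d_H(\mcP_n(\bar{x}), \mcD_\kappa) \to 0$ in probability.
\end{lem}

\begin{proof}
First fix $(\pi, C) \in \mcE_\kappa$ and $\eps > 0$.
Using the Voronoi cells of finite nets, partition $X$ into finitely many cells $A$ and $Y$ into finitely many cells $B$,
all of diameter at most $\eps$, with $\mu(A) > 0$ and $\nu(B) > 0$. Choose $w_B \in B$ with $W(w_B) > 0$. Let
\[
p(A,B) := \pi(A \times B), \qquad S := \{(A,B) : (A \times B) \cap C \neq \emptyset\}.
\]
Then $S$ contains the support of $p$, and $I(p) \leq \kappa$.
Call a type $\tau$ of words of length $n$ over the pairs $(A,B)$ {\em good} if its support is exactly $S$ and
$\|\tau - p\|_1 \leq n^{-1/4}$. Let $\tau_1, \tau_2$ be its marginals.

With probability tending to~1, the word of cells containing $x_1, \ldots, x_n$ has type $\tau_1$ for some good $\tau$.
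Indeed, with probability tending to~1 the number $n_A$ of inputs in $A$ satisfies $|n_A - n\mu(A)| \leq n^{2/3}$
for all $A$. For each $A$ fix $B_A$ with $p(A, B_A) > 0$.
Put $n\tau(A,B) := \lfloor np(A,B) \rfloor + 1$ for $(A,B) \in S$ with $B \neq B_A$, and choose $n\tau(A, B_A)$ so that
the row has sum $n_A$. For large $n$ this $\tau$ is good.

Fix a good $\tau$ and a word of type $\tau_1$. A uniformly random word of type $\tau_2$ has joint type $\tau$
with it with probability
\[
\theta = e^{n(H(\tau) - H(\tau_1) - H(\tau_2)) + O(\log n)} = e^{-nI(p) + o(n)},
\]
where $H$ is entropy and the error is uniform over good $\tau$.
The probability that $\lceil n^2/\theta \rceil$ independent words all fail is at most $e^{-n^2}$.
There are only $e^{O(n)}$ words of type $\tau_1$, so for large $n$ one list of $\lceil n^2/\theta \rceil$ words serves them all.
Take the union of these lists over all good $\tau$ and replace each letter $B$ by $w_B$.

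We obtain at most $e^{nI(p) + o(n)}$ vectors, each with empirical measure within $\eps + o(1)$ of $\nu$.
With probability tending to~1, one of them, say $\bar{w}$, has a good joint type with $\bar{x}$.
The pairs $(x_k, w_k)$ then meet exactly the same rectangles $A \times B$ as $C$ does, with frequencies $p(A,B) + o(1)$.
Hence $d(\pr(\bar{x}, \bar{w}), (\pi, C)) \leq \eps + o(1)$.

Now let $\eps = 1/m$ and take the union of these sets of vectors as $(\pi, C)$ runs through a finite $1/m$-net of
$\mcE_\kappa$. This gives sets $\mcC_n^m$ and integers $n_1 < n_2 < \cdots$ such that the following hold for $n \geq n_m$:
\begin{itemize}
\item $\frac1n \log |\mcC^m_n| \leq \kappa + 1/m$;
\item each $\bar{w} \in \mcC_n^m$ has empirical measure within $2/m$ of $\nu$;
\item with probability at least $1 - 1/m$, each member of $\mcE_\kappa$ is within $3/m$ of $\pr(\bar{x}, \bar{w})$
for some $\bar{w} \in \mcC_n^m$.
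\end{itemize}
Let $\mcC_n := \mcC_n^m$ for $n_m \leq n < n_{m+1}$. All entries lie in $Y$, so convergence of the empirical measures to $\nu$
implies convergence of the sets of entries to $Y$. Thus we have a $\kappa$-code.
Since $g_*$ is uniformly continuous, the largest distance from a member of $\mcD_\kappa$ to $\mcP_n(\bar{x})$ tends to~0
in probability. Lemma~\ref{packing} gives the other half of the Hausdorff distance.
\end{proof}

\subsection{Concentration: parts (a) and (b)}

Write $O_n = U_n(\bar{y})$, where $\bar{y} = (y_b)_{b \in L_{n,2}}$ and $U_n : J^{L_{n,2}} \to J$
is the function computed by the later layers.

\begin{lem}\label{later layers}
For every sequence of NNs we have $U_n(\psi_2, \ldots, \psi_2) \to \psi_\rho$. Moreover, for every $\eps > 0$ there is
$\delta > 0$, independent of $n$, such that $\|\bar{y} - \bar{y}'\|_\infty \leq \delta$ implies
$|U_n(\bar{y}) - U_n(\bar{y}')| \leq \eps$. The functions $O_n$ are equicontinuous in the same sense.
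\end{lem}

\begin{proof}
Equicontinuity follows, one layer at a time, from (C1) and the uniform continuity of the $g_i$.
Suppose that the values in layer $i-1$ tend to $\psi_{i-1}$ uniformly.
By~\eqref{weights converge}, the sequences aggregated in layer $i$ have lengths tending to infinity and profiles tending
uniformly to $g_i(\psi_{i-1}, \cdot)_*(\nu_i, Y_i)$. By Lemma~\ref{extension}, the values in layer $i$ tend to $\psi_i$ uniformly.
\end{proof}

\noindent
In phase I we have $\hF = \psi_2$ on $\mcD_\kappa$. Let $\delta > 0$. By~\eqref{second layer} and Lemma~\ref{packing},
all $y_b$ are within $\delta$ of $\psi_2$, except with exponentially small probability.
Part~(a) now follows from Lemma~\ref{later layers}.

For part~(b), let $\eps > 0$ and take $\delta$ from Lemma~\ref{later layers}.
There is $\eta > 0$ such that
\begin{equation}\label{only the measure matters}
|\hF(\lambda, K) - \hF(\lambda', K')| \leq \delta/2
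\end{equation}
whenever both profiles are within $\eta$ of $\mcD_\kappa$ and $d_1(\lambda, \lambda') \leq \eta$.
For otherwise compactness would give two members of $\mcD_\kappa$ with the same measure and different values of $\hF$,
and we would be in phase III.

Let $\mbX_n$ be the closed set of all $\bar{x} \in J^n$ such that every member of $\mcP_n(\bar{x})$ has distance at most
$\eta$ from $\mcD_\kappa$. By Lemma~\ref{packing}, its complement has exponentially small probability.
Suppose that $\bar{x}, \bar{x}' \in \mbX_n$ differ in at most $\eta n/2$ coordinates.
Then, for every $b \in L_{n,2}$, the empirical measures of the two sequences aggregated by $b$ are within $\eta$ of each other.
For large $n$, \eqref{second layer} and~\eqref{only the measure matters} give
$|y_b(\bar{x}) - y_b(\bar{x}')| \leq \delta$ for all $b$, and therefore $|O_n(\bar{x}) - O_n(\bar{x}')| \leq \eps$.

The closed set $\mbX_n \cap \{O_n \leq m_n\}$ has probability at least $1/3$ for large $n$.
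So Lemma~\ref{bounded differences}(b) gives
\[
\PP(O_n > m_n + \eps) \leq \PP(\bar{x} \notin \mbX_n) + 2e^{-\eta^2 n/8}.
\]
The lower tail is bounded in the same way. This proves~(b).

\subsection{Failure of convergence: part (c)}

From now on $(\mcC_n)$ is the code from Lemma~\ref{covering}. Fix one vector $\bar{c}_n \in \mcC_n$ for each $n$.
The sets $\{\bar{c}_n\}$ form a $0$-code. So by Lemma~\ref{packing}, the value $z_n$ of a neuron in layer~2
with weight vector $\bar{c}_n$ satisfies
\begin{equation}\label{passive value}
z_n \to \psi_2 \quad \text{in probability.}
\end{equation}
In all our constructions the later layers have the density $W_i = 1/2$.

Let layer~2 have $n|\mcC_n|$ neurons. For even $n$, use each member of $\mcC_n$ as the weight vector of $n$ neurons.
For odd $n$, give all neurons the vector $\bar{c}_n$.
Give the output neuron weights that are equally spaced in $J$, and let $g_3(z,w) := |z - \psi_2|/2$ and $F_3 := \max$.
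Along odd $n$ we have $O_n \to 0$ in probability. Along even $n$, \eqref{second layer} and Lemma~\ref{covering} give
\[
O_n \to \tfrac12 \max_{\mfp \in \mcD_\kappa} |\hF(\mfp) - \psi_2| \quad \text{in probability,}
\]
and this number is positive in phases II and III. This proves~(c).

\subsection{Failure of concentration: part (d)}

Assume that we are in phase III. There are two difficulties.
Since $g$ and $F$ are arbitrary, the influence of one input on some neurons might be hidden by the values of other neurons.
We deal with this by comparing pairs of neurons that differ only by the exchange of two weights.
Also, (N3) seems to prevent a later neuron from singling out such a pair.
We deal with this by adding many passive neurons whose connections make up the required histogram.

\begin{claim}\label{exchange}
There are $(\lambda, K) \in \mcD_\kappa$, $s_0, t_0 \in X$ and $u, v \in \{W > 0\}$ such that
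\[
\hF\big(\lambda, K \cup \{g(s_0,u), g(t_0,v)\}\big) \neq \hF\big(\lambda, K \cup \{g(s_0,v), g(t_0,u)\}\big).
\]
\end{claim}

\begin{proof}
Choose $(\pi, C) \in \mcE_\kappa$ such that $(\lambda, K_0) := g_*(\pi, C)$ satisfies
$\hF(\lambda, K_0) \neq \hF(\lambda, G)$. The two projections of $C$ are compact and have full measure
for $\mu$ and $\nu$, so they are $X$ and $Y$.
Let $(s_r, u_r)$, $r \geq 1$, be dense in $X \times Y$. Choose $v_r$ and $t_r$ such that
$(s_r, v_r) \in C$ and $(t_r, u_r) \in C$, and let
\[
K_r := K_{r-1} \cup \{g(s_r, u_r), g(t_r, v_r)\}.
\]
Then $(\lambda, K_r) \in \mcD_\kappa$ and $K_r \to G$. Hence $\hF(\lambda, K_r) \neq \hF(\lambda, K_{r-1})$ for some $r$.
On the other hand, $g(s_r, v_r)$ and $g(t_r, u_r)$ already belong to $K_0 \subseteq K_{r-1}$.
So the inequality holds with $K_{r-1}, s_r, t_r, u_r, v_r$.
By continuity it survives a small move of $u_r$ and $v_r$ into $\{W > 0\}$, which is dense in $Y$.
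\end{proof}

\noindent
At least one of the functions $(z - \psi_2)_+/2$ and $(\psi_2 - z)_+/2$ separates the two numbers in the claim.
Call it $\phi$, so that $\phi : J \to [0,1]$ and $\phi(\psi_2) = 0$.
For $s, t \in J$ and $\mfp = (\lambda, K) \in \mbP(J)$ define
\begin{align*}
\Delta(s,t,\mfp) &:= \tfrac12 \Big| \phi\big(\hF(\lambda, K \cup \{g(s,u), g(t,v)\})\big)
- \phi\big(\hF(\lambda, K \cup \{g(s,v), g(t,u)\})\big) \Big|, \\
h(s,t) &:= \max_{\mfp \in \mcD_\kappa} \Delta(s,t,\mfp).
\end{align*}
Both functions are uniformly continuous. We have $h(s_0, s_0) = 0$ and $h(s_0, t_0) > 0$,
and both points lie in the support of $\mu \otimes \mu$. Therefore $h(x_1, x_2)$ is not almost surely constant.

We now build the networks. Let $r := \lfloor \log_2 n \rfloor$ and $N := 2r|\mcC_{n-2}|$.
Each of the layers 2 and 3 has $N$ {\em active} neurons, indexed by the triples
$(j, \bar{c}, \sigma) \in [r] \times \mcC_{n-2} \times \{+,-\}$, and $nN$ {\em passive} neurons.

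\begin{enumerate}
\item[{\em Layer 2.}] The neuron $(j, \bar{c}, +)$ has weights $u, v$ from the inputs $2j-1, 2j$,
and $(j, \bar{c}, -)$ has weights $v, u$ from them. Both have the weights $\bar{c}$ from the other $n - 2$ inputs.
All passive neurons have the weight vector $\bar{c}_n$, and hence the value $z_n$.

\item[{\em Layer 3.}] Let $g_3(z,w) := w\phi(z)$ and $F_3 := (\max + \min)/2$.
The neuron $(j, \bar{c}, \sigma)$ has weight $1$ from $(j, \bar{c}, \sigma)$, weight $-1$ from $(j, \bar{c}, -\sigma)$,
and weight $0$ from the other active neurons. A passive neuron has weight $0$ from all active neurons.

\item[{\em Layer 4.}] Let $g_4(z,w) := wz$ and $F_4 := \max$. For each $j \in [r]$ there are $2^{r-j}$ identical neurons,
with weight $1$ from the active neurons whose first index is $j$ and weight $0$ from the other active neurons.
Call their value $H_{n,j}$.
\end{enumerate}

\noindent
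For every neuron in layers 3 and 4, the weights from the passive neurons of the previous layer are equally spaced in $J$.
Only a proportion $1/(n+1)$ of that layer is active, so (N3) holds for layers 3 and 4.
It holds for layer~2 by Lemma~\ref{covering} and the choice of $u$ and $v$.
If $\kappa < \infty$, all layers have at most $e^{\kappa n + o(n)}$ neurons.

\begin{claim}\label{extraction}
$\max_{j \in [r]} \EE \, |H_{n,j} - h(x_{2j-1}, x_{2j})| \to 0$.
\end{claim}

\begin{proof}
Suppose first that $\phi(z_n) = 0$. Since $\phi \geq 0$, the sequence aggregated by the neuron $(j, \bar{c}, \sigma)$ of layer~3
has maximum $\phi(y_{j, \bar{c}, \sigma})$ and minimum $-\phi(y_{j, \bar{c}, -\sigma})$.
The passive neurons of layer~3 have value $0$. Hence $H_{n,j}$ equals
\[
H'_{n,j} := \max_{\bar{c} \in \mcC_{n-2}} \tfrac12 \big| \phi(y_{j, \bar{c}, +}) - \phi(y_{j, \bar{c}, -}) \big|.
\]
Both $F_3$ and $F_4$ are 1-Lipschitz for the maximum metric, so in general $|H_{n,j} - H'_{n,j}| \leq \phi(z_n)$.
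By~\eqref{passive value}, $\EE \phi(z_n) \to 0$.

Let $\bar{x}^j$ be $\bar{x}$ with the coordinates $2j-1$ and $2j$ deleted.
Putting two entries back changes an empirical measure by at most $4/n$. So~\eqref{second layer} gives
\[
H'_{n,j} = \max_{\mfp \in \mcP_{n-2}(\bar{x}^j)} \Delta(x_{2j-1}, x_{2j}, \mfp) + o(1),
\]
uniformly in $j$ and $\bar{x}$. The distribution of $d_H(\mcP_{n-2}(\bar{x}^j), \mcD_\kappa)$ does not depend on $j$,
and this distance tends to $0$ in probability by Lemma~\ref{covering}.
The claim follows because $\Delta$ is bounded and uniformly continuous.
\end{proof}

\noindent
Keeping in layer~4 only one neuron, with $j = 1$, proves the first statement of~(d).

For the second statement keep all $2^r - 1$ neurons. By Claim~\ref{extraction}, the average of their values
converges in probability to
\[
Z := \sum_{j=1}^\infty 2^{-j} h(x_{2j-1}, x_{2j}).
\]
The distribution of $Z$ has no atoms. This is a special case of a theorem of L\'evy, and it can be seen as follows.
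We have $Z = (H + Z')/2$, where $H := h(x_1, x_2)$ and $Z'$ is a copy of $Z$ independent of $H$.
Suppose that there are atoms, and let $A$ be the finite set of those with largest mass.
For $a \in A$, the identity $\PP(Z = a) = \EE \, \PP(Z' = 2a - H \mid H)$ forces $2a - H \in A$ almost surely.
Taking $a = \max A$ and $a = \min A$ gives $\max A \leq H \leq \min A$. So $H$ is almost surely constant, a contradiction.

Thus the distribution function $\Psi$ of $Z$ is continuous and $\Psi(Z)$ is uniform on $[0,1]$.
As $\Lambda$ has connected support, its quantile function extends to a continuous $Q_\Lambda : [0,1] \to J$.
Add an output neuron with equally spaced weights, $g_5(z,w) := z$ and $F_5 := Q_\Lambda \circ \Psi \circ \av$.
Then $O_n \to Q_\Lambda(\Psi(Z))$ in probability, and the limit has distribution $\Lambda$.
This completes the proof of Theorem~\ref{main}.

\subsection{Proofs of the corollaries}

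\begin{proof}[Proof of Corollary~\ref{limit laws}]
Every point mass is obtained by using a constant $F_3$. By parts (b) and (d) of Theorem~\ref{main}, it only remains to show
that every limit law $\Lambda$ has connected support.

Let $\Phi$ be the standard normal distribution function and $\gamma_n$ the standard Gaussian measure on $\mathbb{R}^n$.
The Gaussian isoperimetric inequality \cite{Bor} says that the Euclidean $t$-neighbourhood of a Borel set $A$ has
measure at least $\Phi(\Phi^{-1}(\gamma_n(A)) + t)$.
Since $X$ is an interval, the quantile function $Q_\mu$ is continuous on $[0,1]$, so $Q_\mu \circ \Phi$ is uniformly continuous.
Under $\gamma_n$, the function
\[
f_n(\bar{z}) := O_n\big(Q_\mu(\Phi(z_1)), \ldots, Q_\mu(\Phi(z_n))\big)
\]
has the distribution of $O_n$.

If the support of $\Lambda$ is disconnected, then there are $a$ and $\eps > 0$ with $\Lambda([a, a + \eps]) = 0$ and
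$p := \Lambda([-1, a]) \in (0,1)$. By Lemma~\ref{later layers} there is $t > 0$, independent of $n$, such that
$\{f_n \leq a + \eps\}$ contains the $t$-neighbourhood of $\{f_n \leq a\}$.
The measures of both level sets tend to $p$. Hence $p \geq \Phi(\Phi^{-1}(p) + t) > p$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{subexponential}]
The first statement holds because $\kappa = 0$ gives phase I.
In the second, $\hF(\lambda, K) = f(\int z \, d\lambda(z))$ does not depend on $K$, which excludes phase III.
Let $x_0$ and $w_0$ be the means of $\mu$ and $\nu$. For $0 < \theta \leq 1/4$, the density $1 + \theta(x - x_0)(w - w_0)$
with respect to $\mu \otimes \nu$ defines a coupling $\pi$ with $I(\pi) \leq \log(1 + 4\theta)$ and
\[
\int xw \, d\pi = x_0 w_0 + \theta \, \mathrm{Var}(\mu) \mathrm{Var}(\nu) > x_0 w_0.
\]
So $\hF$ is not constant on $\mcD_\kappa$ for any $\kappa > 0$.
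\end{proof}

\subsection{Verification of the examples}\label{proofs of examples}

Let $\mu$ and $\nu$ be uniform on $J$. The next proof follows the standard method for minimizing relative entropy
with given marginals \cite{Csi}.

\begin{lem}\label{cost}
For $0 < a \leq 1$, the least mutual information of a coupling carried by $\{(x + w)/2 \leq a\}$ is $a - 1 - \log a$.
Consequently, for every $\kappa \in [0, \infty]$, the least essential supremum of $(x+w)/2$ under a member of
$\Pi_\kappa$ is $a_\kappa$.
\end{lem}

\begin{proof}
In the coordinates $s := (1 + x)/2$ and $t := (1 - w)/2$, both marginals are uniform on $[0,1]$ and the constraint is
$s \leq t + a$. Let
\[
p(s,t) := \frac1a \exp \frac{\max(s,a) - \min(t + a, 1)}{a} \quad \text{if } s \leq t + a,
\]
and let $p(s,t) := 0$ otherwise. With $m := \min(t + a, 1) \geq a$ we have
\[
\int_0^1 p(s,t) \, ds = e^{(a - m)/a} + \int_a^m \frac1a e^{(s - m)/a} \, ds = 1.
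\]
Since $p(s,t) = p(1 - t, 1 - s)$, it follows that $p$ is the density of a coupling.
For every coupling $\pi$ that satisfies the constraint, the marginals determine
\[
\int \log p \, d\pi = -\log a + \frac1a \Big( \frac{1 + a^2}{2} - \Big(1 + a - \frac{1 + a^2}{2}\Big) \Big) = a - 1 - \log a.
\]
Now $I(\pi)$ is this integral plus the relative entropy of $\pi$ with respect to $p$. The latter is nonnegative and
vanishes when $\pi$ has density $p$. This proves the first statement.
The second follows for finite $\kappa$, since $a - 1 - \log a$ is strictly decreasing on $(0,1]$.
For $\kappa = \infty$, note that $x + w$ has mean $0$ and that $w = -x$ is allowed.
\end{proof}

\begin{proof}[Verification of Example~\ref{clipped}]
We have $\hF(\lambda, K) = \max K$ and $\hF(\lambda, G) = 1$. By Lemma~\ref{cost}, the minimum of $\hF$ on $\mcD_\kappa$
is $\min(1, 2a_\kappa)$. So we are in phase I if $a_\kappa \geq 1/2$, that is, if $\kappa \leq \log 2 - \frac12$,
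and in phase III otherwise.

In the latter case, let layer~2 contain $n$ neurons with weight vector $(1, \bar{c})$ for each $\bar{c} \in \mcC_{n-1}$.
Give the output neuron equally spaced weights, and let $g_3(z,w) := z$ and $F_3 := \min$. Then
\[
O_n = \max\Big( g(x_1, 1), \ \min_{\mfp \in \mcP_{n-1}(x_2, \ldots, x_n)} \hF(\mfp) \Big),
\]
and the inner minimum tends to $2a_\kappa$ in probability by Lemma~\ref{covering}.
\end{proof}

\begin{proof}[Verification of Example~\ref{all pairs}]
Let
\[
\beta(\kappa) := \max_{\pi \in \Pi_\kappa} \int g^2 \, d\pi = \frac13 - \frac14 \min_{\pi \in \Pi_\kappa} \int (x - w)^2 \, d\pi.
\]
This function is nondecreasing, and it is concave because $I$ is convex.
For finite $\kappa$, all members of $\Pi_\kappa$ have densities, so $\beta(\kappa) < 1/3$.
The uniform measure on $m$ equal squares along the diagonal has mutual information $\log m$, which shows that
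$\beta(\kappa) \to 1/3$ as $\kappa \to \infty$. Hence $\beta$ is strictly increasing on $[0, \infty]$. Define
\[
F(q_1, \ldots, q_m) := \tfrac12 \min\big(\max_k q_k, \, a_{k_2}\big)
+ \tfrac12 \big( \av(q_1^2, \ldots, q_m^2) - \beta(k_1) \big)_+.
\]
By Lemma~\ref{cost}, the first term of $\hF$ is constant on $\mcD_\kappa$ if $\kappa \leq k_2$, and depends on $K$ if $\kappa > k_2$.
The second term does not depend on $K$, and it is constant on $\mcD_\kappa$ exactly when $\kappa \leq k_1$.
So $\kappa_1 = k_1$ and $\kappa_2 = k_2$.
\end{proof}

\begin{proof}[Verification of Example~\ref{four layers}]
The uniform measure $\pi$ on $\{xw \leq 0\}$ is a coupling with $I(\pi) = \log 2$. We have
$\hF(g_*\pi, [-1,0]) = 0$ and $\hF(g_*\pi, G) = 1/4$, so $\kappa \geq \log 2$ gives phase III.
The case $\rho = 2$ is covered by Corollary~\ref{subexponential}, so let $\rho = 3$.
For nonempty $S \subseteq L_{n,2}$ put
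\[
V_S(\bar{x}) := \{y_b(\bar{x}) : b \in S\}, \qquad
M_S(\bar{x}) := \max_{b \in S} \Big| \frac1n \sum_k x_k w_{b,k} \Big|.
\]
We first show that
\begin{equation}\label{interval of values}
d_H\big(V_S(\bar{x}), [0, \EE M_S]\big) \to 0 \quad \text{in probability, uniformly in the choice of $S$.}
\end{equation}
Clearly $V_S \subseteq [0, M_S]$, and $M_S - \EE M_S \to 0$ in probability by Lemma~\ref{bounded differences}(a).
Fix $t \in (0,1)$. Form $\bar{x}'$ by keeping each coordinate of $\bar{x}$ with probability $t$ and otherwise
replacing it by a new sample from $\mu$, all independently. Let $b$ be the first neuron that attains $M_S(\bar{x})$.
Given $\bar{x}$, the average $\frac1n \sum_k x'_k w_{b,k}$ has mean $\pm tM_S(\bar{x})$ and variance at most $1/n$.
For $\eta \in (0,1)$, the number of $k$ with $w_{b,k} > 1 - \eta$ tends to infinity uniformly in $b$, by (N3).
Each such $k$ independently has $x'_k > 1 - \eta$ with conditional probability at least $(1 - t)\eta/2$.
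So $\max_k x'_k w_{b,k} \to 1$, and hence $y_b(\bar{x}') - t\,\EE M_S \to 0$, in probability.
Since $\bar{x}'$ has the same distribution as $\bar{x}$, the distance from $t\,\EE M_S$ to $V_S(\bar{x})$ tends to $0$
in probability. None of the bounds depends on $S$, so letting $t$ run through a fine finite grid
proves~\eqref{interval of values}.

Now take two independent inputs $\bar{x}$ and $\bar{x}''$, and compare the two sequences of pairs
$(y_b, w_{o_n, b})$, $b \in L_{n,2}$, that they produce.
Since $\EE |y_b| \leq n^{-1/2}$ for every $b$, the expected distance between the two empirical measures is at most $2n^{-1/2}$.
Next, divide $J$ into finitely many intervals of length at most $\eps$, and group the neurons $b$ according to the interval
that contains $w_{o_n, b}$. Applying~\eqref{interval of values} to each nonempty group shows that the two sets of pairs
are within $\eps$ of each other with probability tending to~1.
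So the distance between the two profiles tends to $0$ in probability.
By Lemma~\ref{extension} and the uniform continuity of $\hF_3 \circ (g_3)_*$, we get $O_n(\bar{x}) - O_n(\bar{x}'') \to 0$ in probability.
The conclusion follows from
\[
\PP(|O_n - m_n| > \eps) \leq 2\,\PP\big(|O_n(\bar{x}) - O_n(\bar{x}'')| > \eps\big). \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABCF} S. Adam-Day, M. Benedikt, \.I. \.I. Ceylan, B. Finkelshtein,
Almost surely asymptotically constant graph neural networks, arXiv:2403.03880 (2024).

\bibitem{Aus} T. Austin, On the failure of concentration for the $\ell_\infty$-ball, arXiv:1309.3315 (2013).

\bibitem{BWO} Y. Bai, X. Wu, A. \"Ozg\"ur,
Information constrained optimal transport: from Talagrand, to Marton, to Cover, arXiv:2008.10249 (2020).

\bibitem{BZ} M. Benedikt, M. Zhukovskii, A logical approach to concentration, arXiv:2602.17752 (2026).

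\bibitem{Bor} C. Borell, The Brunn--Minkowski inequality in Gauss space,
{\em Inventiones Mathematicae} 30 (1975) 207--216.

\bibitem{CKTV} M. Cordonnier, N. Keriven, N. Tremblay, S. Vaiter,
Convergence of message passing graph neural networks with generic aggregation on large random graphs,
arXiv:2304.11140 (2023).

\bibitem{Csi} I. Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems,
{\em Annals of Probability} 3 (1975) 146--158.

\bibitem{CK} I. Csisz\'ar, J. K\"orner,
{\em Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press (2011).

\bibitem{CPC} P. Cuff, H. Permuter, T. M. Cover, Coordination capacity,
{\em IEEE Transactions on Information Theory} 56 (2010) 4181--4206.

\bibitem{DZ} A. Dembo, O. Zeitouni, {\em Large Deviations Techniques and Applications}, 2nd ed., Springer (1998).

\bibitem{Gro} M. Gromov, {\em Metric Structures for Riemannian and Non-Riemannian Spaces}, Birkh\"auser (2001).

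\bibitem{KopCont} V. Koponen,
A convergence law for continuous logic and continuous structures with finite domains, arXiv:2504.08923 (2025).

\bibitem{Kop} V. Koponen, A concentration result for multilayer feedforward neural networks, arXiv:2608.15335 (2026).

\bibitem{Mar} K. Marton, A simple proof of the blowing-up lemma,
{\em IEEE Transactions on Information Theory} 32 (1986) 445--446.

\bibitem{McD} C. McDiarmid, On the method of bounded differences,
in {\em Surveys in Combinatorics 1989}, Cambridge University Press (1989) 148--188.

\bibitem{SLY} N. Saldi, T. Linder, S. Y\"uksel,
Randomized quantization and source coding with constrained output distribution, arXiv:1309.2915 (2013).

\end{thebibliography}

\end{document}
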